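\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}[2]{\langle #1\mid #2\rangle}
\newcommand{\grid}{\mathcal{T}}
\newcommand{\hgrid}{\hat{\mathcal{T}}}
\newcommand{\euler}[1]{[S^\delta #1]^{\sim}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[The max-plus finite element method as a sampled game]{The max-plus
finite element method as a sampled game: a short proof of the error estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-plus algebra, Hamilton-Jacobi equation, finite element method,
semiconvex duality, zero-sum game.}
\subjclass[2020]{Primary 49L20; Secondary 65M15, 65M60}

\begin{document}
\begin{abstract}
We give a short proof of the error estimate $O(\delta+\Delta x/\delta)$ of
Akian, Gaubert and Lakhoua for the max-plus finite element method, with
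quadratic finite elements, Lipschitz test functions and an Euler approximation
of the stiffness matrix. Here $\delta$ is the time step and $\Delta x$ the grid
size. The assumptions are theirs: a convex state space, bounded Lipschitz data,
a semigroup which preserves semiconvexity, and a uniformly Lipschitz and
semiconvex value function. We show that the Moreau envelope of the value
function satisfies an exact min-max recursion. Up to the Euler error, the method
is this recursion with both players restricted to grids, and the estimate
follows because the payoff is Lipschitz continuous. No projector or projection
error is needed.
\end{abstract}
\maketitle

\section{Introduction}
We study the finite horizon optimal control problem whose value function is
\begin{equation}\label{e-value}
v^t(x)=S^t\phi(x):=\sup\Big\{\int_0^t\ell(x(s),u(s))\,ds+\phi(x(t))\Big\},
\qquad x\in X,\ 0\le t\le T .
\end{equation}
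The supremum is over the \emph{admissible trajectories} from $x$, which are the
pairs of an absolutely continuous map $x(\cdot)$ and a measurable map $u(\cdot)$
such that
\[
\dot x(s)=f(x(s),u(s)),\qquad x(0)=x,\qquad
x(s)\in X\subset\R^n,\qquad u(s)\in U\subset\R^m .
\]
The operators $S^t$ form the \emph{Lax-Oleinik semigroup}, so that
$v^{t+\delta}=S^\delta v^t$. They are \emph{max-plus linear}: as is clear
from~\eqref{e-value}, they commute with arbitrary suprema and with the addition
of constants.

In~\cite{FM00}, Fleming and McEneaney used this linearity to propagate the
coefficients of $v^t$ on a family of quadratic functions.
In~\cite{AGL04}, Akian, Gaubert and Lakhoua added a family of test functions.
They obtained the max-plus finite element method, and observed that it is the
dynamic programming equation of a finite zero-sum game.
In~\cite[Theorem~9]{AGL05}, they gave an error estimate of order
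$\delta+\Delta x/\delta$ in any dimension, for convex $X$, bounded Lipschitz
data, a semigroup preserving semiconvexity, and a uniformly Lipschitz and
semiconvex value function.

Their argument is given in detail, for a close variant of the scheme,
in~\cite{AGL08}. By residuation theory, a step of the method is factored through
a max-plus projector and a min-plus projector. An analogue of C\'ea's lemma
bounds the error in terms of two projection errors and of the error on the
stiffness matrix. Each projection error then has its own estimate
\cite[Lemmas~16 and~17]{AGL08}. Bach's analysis of discounted
problems~\cite{Bach19} also goes through the two projectors.

In this paper, we prove the theorem of~\cite{AGL05} by comparing coefficients
instead of functions. If every point is allowed as the center of a finite element
or of a test function, the game computes the coefficients of $v^t$
\emph{exactly} (Lemma~\ref{l-exact}). Restricting the players to grids changes
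the value of a Lipschitz game by $O(\Delta x)$. This one observation replaces the
factorization and both projection estimates. What remains is the $O(\delta^2)$
error of the Euler step, which we get from the chain rule
(Lemma~\ref{l-euler}).

The ingredients are classical. The expansion of a semiconvex function on
quadratics is the duality used in~\cite{FM00}. That cones reproduce Lipschitz
functions is used in~\cite{AGL05} and~\cite[Proposition~3]{Bach19}. A related
recursion, with finitely many elements and arbitrary test functions, appears
in~\cite[Section~4]{AGL08}, and we add up the errors of the successive steps as
is done there. Our contribution is the reduction to the sampling of an exact
game. We also supply a point left implicit in~\cite[Lemma~8]{AGL05}, namely that
constant controls respect the state constraint: it follows from the preservation
of semiconvexity (Lemma~\ref{l-inv}).

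Section~\ref{s-method} describes the method and the assumptions.
Section~\ref{s-small} deals with the Euler step, and Section~\ref{s-error} proves
the estimate. Section~\ref{s-comments}, on which the proof does not depend,
discusses the grids and the domain.

\section{The max-plus finite element method}\label{s-method}
Let $\Omega\subset\R^n$ be nonempty, open and convex, let $c,L>0$ and $A\ge L$,
and set
\[
X=\overline\Omega,\qquad \hat X=X+[-cL,cL]^n .
\]
Distances and Lipschitz constants on $\R^n$ refer to the norm $\|\cdot\|_1$, and
$\|\cdot\|_\infty$ is the sup-norm of functions on $X$. A function $g$ on $X$ is
\emph{$\frac1c$-semiconvex} if $g+\frac1{2c}\|\cdot\|_2^2$ is convex. The
assumptions of~\cite[Theorem~9]{AGL05} are the following.
\begin{itemize}
\item[(H1)] Every $S^t$ maps $\frac1c$-semiconvex functions to
$\frac1c$-semiconvex functions.
\item[(H2)] $\|f\|_1\le M_f$, and $f(\cdot,u)$ is $L_f$-Lipschitz on $X$ for all
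$u\in U$.
\item[(H3)] $|\ell|\le M_\ell$, and $\ell(\cdot,u)$ is $L_\ell$-Lipschitz on $X$
for all $u\in U$.
\item[(H4)] $\phi$ is bounded and Lipschitz on $X$.
\item[(H5)] For $t>0$, $v^t$ is $L$-Lipschitz and $\frac1c$-semiconvex.
\end{itemize}
By (H2)--(H4), $v^t\to\phi$ uniformly as $t\to0$, so (H5) holds for $t=0$ too.

Let $\grid\subset X$ and $\hgrid\subset\hat X$ be finite \emph{grids of size
$\Delta x$}: every point of $X$ is within $\Delta x$ of $\grid$, and every point
of $\hat X$ is within $\Delta x$ of $\hgrid$. This covers regular grids
(Remark~\ref{r-grid}). Since the method has finitely many elements, $X$ is
bounded (for infinite grids, see Remark~\ref{r-unbounded}). We put
\[
D=\max\{|x_k-y_k| : x\in X,\ y\in\hat X,\ 1\le k\le n\}.
\]

The \emph{finite element} centered at $y\in\hat X$ and the \emph{test function}
centered at $x\in X$ are
\[
w_y(\xi)=-\tfrac1{2c}\|\xi-y\|_2^2,\qquad z_x(\xi)=-A\|\xi-x\|_1,
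\qquad \xi\in\R^n .
\]
The max-plus scalar product is $\pr{z}{g}=\sup_X(z+g)$. Given a time step
$\delta=T/N$, with $N\ge1$ an integer, the Euler approximation of $S^\delta w$ is
\[
\euler{w}(x)=\sup_{u\in U}\big\{\delta\ell(x,u)+w(x+\delta f(x,u))\big\},
\qquad x\in X .
\]
The method of~\cite[Sections~3 and~4]{AGL05} computes, for $y\in\hgrid$ and
$t=0,\delta,\dots,T-\delta$,
\begin{align}
\lambda^0(y)&=\inf_X(\phi-w_y),\notag\\
\lambda^{t+\delta}(y)&=\min_{x\in\grid}\ \max_{y'\in\hgrid}
\Big(-\pr{z_x}{w_y}+\pr{z_x}{\euler{w_{y'}}}+\lambda^t(y')\Big),
\label{e-scheme}
\end{align}
and approximates $v^t$ by $v_h^t=\max_{y\in\hgrid}(w_y+\lambda^t(y))$. The two
scalar products in~\eqref{e-scheme} are the entries of the mass and stiffness
matrices, written $A_h$ and $B_h^\sim$ in~\cite{AGL05}.

\section{Small time behaviour of the semigroup}\label{s-small}
The Euler step ignores the constraint $x(s)\in X$. The first lemma shows that it
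is entitled to do so. This is the only use of (H1), and a reader who assumes that
$X$ is invariant by the dynamics may skip it.

\begin{lem}\label{l-inv}
Under {\rm(H1)--(H3)}, every constant control yields an admissible trajectory
from every point of $X$.
\end{lem}
\begin{proof}
Extend $f(\cdot,u)$ to $\R^n$ by composing it with the Euclidean projection on
$X$. The flow of this Lipschitz field is continuous, so it suffices to show that
it preserves $\Omega$. Suppose that a trajectory from $\Omega$ first meets
$\partial\Omega$ at $b$. Take an affine function $g$ with $g(b)=0$ and $g<0$ on
$\Omega$, and a point $a\in\Omega$. Take $\tau>0$ so small that the trajectory is
at some $x\in\Omega$ a time $\tau$ before it meets $b$, and that $g\le g(a)/2$
within distance $\tau M_f$ of $a$. For $k>0$, the function $\psi_k=S^\tau(kg)$
satisfies
\[
\psi_k\le\tau M_\ell\ \text{ on }X,\qquad \psi_k(x)\ge-\tau M_\ell,\qquad
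\psi_k(a)\le\tau M_\ell+kg(a)/2 .
\]
As $x$ is interior, $x=\theta a+(1-\theta)a'$ with $a'\in X$ and $0<\theta<1$. By
(H1),
\[
\psi_k(x)\le\theta\psi_k(a)+(1-\theta)\psi_k(a')+\tfrac1{2c}\|a-a'\|_2^2 .
\]
The right-hand side tends to $-\infty$ as $k\to\infty$, a contradiction.
\end{proof}

The next lemma is the quadratic case of~\cite[Lemma~8]{AGL05}. As
in~\cite{AGL08}, we compare $S^\delta w$ with its first order expansion in
$\delta$.

\begin{lem}\label{l-euler}
Under {\rm(H1)--(H3)}, for all $y\in\hat X$,
\[
\|S^\delta w_y-\euler{w_y}\|_\infty\le K_1\delta^2,\qquad\text{where }
K_1=\frac{M_f}2\Big(L_\ell+\frac{2M_f+DL_f}{c}\Big).
\]
\end{lem}
\begin{proof}
The function $r(x,u)=\ell(x,u)+\frac1c(y-x)\cdot f(x,u)$ is Lipschitz in
$x\in X$, with constant $L_r=L_\ell+(M_f+DL_f)/c$. Since
$\nabla w_y(x)=(y-x)/c$, an admissible trajectory from $x$ and an Euler step from
$x$ earn respectively
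\begin{align*}
\int_0^\delta\ell(x(s),u(s))\,ds+w_y(x(\delta))
 &=w_y(x)+\int_0^\delta r(x(s),u(s))\,ds,\\
\delta\ell(x,u)+w_y(x+\delta f(x,u))
 &=w_y(x)+\delta r(x,u)-\tfrac{\delta^2}{2c}\|f(x,u)\|_2^2 .
\end{align*}
Let $h=w_y(x)+\delta\sup_u r(x,u)$. By the second line,
$|\euler{w_y}(x)-h|\le M_f^2\delta^2/(2c)$. In the first line, $r(x(s),u(s))$ is
within $L_rM_fs$ of $r(x,u(s))$. Hence
$|S^\delta w_y(x)-h|\le L_rM_f\delta^2/2$: the upper bound holds for each
trajectory, and the lower bound comes from the constant controls, which are
admissible by Lemma~\ref{l-inv}.
\end{proof}

\section{Error analysis}\label{s-error}
The exact coefficients of $v^t$ are the values of its Moreau envelope,
\[
\mu^t(y)=\inf_X(v^t-w_y),\qquad y\in\hat X .
\]
They satisfy the recursion~\eqref{e-scheme}, with no grid and no Euler step.

\begin{lem}\label{l-exact}
Under {\rm(H2)--(H5)}, for $t\ge0$ and $y\in\hat X$,
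\begin{align}
v^t&=\sup_{y'\in\hat X}\big(w_{y'}+\mu^t(y')\big)\quad\text{on }X,
\label{e-expand}\\
\mu^{t+\delta}(y)&=\inf_{x\in X}\ \sup_{y'\in\hat X}
\Big(-\pr{z_x}{w_y}+\pr{z_x}{S^\delta w_{y'}}+\mu^t(y')\Big).\label{e-game}
\end{align}
\end{lem}
\begin{proof}
In~\eqref{e-expand}, the inequality $\ge$ holds by definition of $\mu^t$. Both
sides are continuous, so it is enough to prove equality at $x\in\Omega$. Let
$y'/c$ be a subgradient at $x$ of the convex function
$v^t+\frac1{2c}\|\cdot\|_2^2$. Then $v^t-w_{y'}$ is minimal at $x$, that is,
$v^t(x)=w_{y'}(x)+\mu^t(y')$. Moreover
$w_{y'}(\xi)-w_{y'}(x)\le v^t(\xi)-v^t(x)\le L\|\xi-x\|_1$ for $\xi$ near $x$. So
the partial derivatives $(y'_k-x_k)/c$ of $w_{y'}$ at $x$ lie in $[-L,L]$, and
$y'\in\hat X$.

Now put $v=v^{t+\delta}$. As $v$ is $A$-Lipschitz, $\pr{z_x}{v}=v(x)$ and
$\inf_{x\in X}(v(x)-z_x)=v$ on $X$. Applying $S^\delta$ and then
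$\pr{z_x}{\cdot}$ to~\eqref{e-expand}, we get by max-plus linearity
\[
\sup_{y'\in\hat X}\big(\pr{z_x}{S^\delta w_{y'}}+\mu^t(y')\big)
=\pr{z_x}{v}=v(x).
\]
The right-hand side of~\eqref{e-game} is therefore
\[
\inf_{x\in X}\ \inf_{\xi\in X}\big(v(x)-z_x(\xi)-w_y(\xi)\big)
=\inf_{\xi\in X}\big(v(\xi)-w_y(\xi)\big)=\mu^{t+\delta}(y).\qedhere
\]
\end{proof}

Sampling~\eqref{e-game} on the grids gives~\cite[Theorem~9]{AGL05}, with an
explicit constant.

\begin{thm}\label{t-main}
Let $X$, $\hat X$, $A\ge L$ and the finite grids of size $\Delta x$ be as in
Section~\ref{s-method}, and assume {\rm(H1)--(H5)}. Let $\Lambda=\max(A,D/c)$,
and let $K_1$ be as in Lemma~\ref{l-euler}. Then the approximation given
by~\eqref{e-scheme} satisfies
\[
\|v_h^T-v^T\|_\infty\le T\Big(K_1\delta+4\Lambda\frac{\Delta x}{\delta}\Big).
\]
\end{thm}
\begin{proof}
For each $\xi\in X$, the maps $x\mapsto z_x(\xi)$ on $X$ and $y\mapsto w_y(\xi)$
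on $\hat X$ are $\Lambda$-Lipschitz. Suprema and infima preserve Lipschitz
constants. Hence $\mu^t(y)$ and $\pr{z_x}{S^\delta w_y}$ are $\Lambda$-Lipschitz
in $y$, and $\pr{z_x}{g}$ is $\Lambda$-Lipschitz in $x$ for any bounded $g$.

Let $e_t=\max_{\hgrid}|\lambda^t-\mu^t|$, so that $e_0=0$. For $y\in\hgrid$, four
successive changes turn the right-hand side of~\eqref{e-game} into that
of~\eqref{e-scheme}.
\begin{enumerate}
\item Restrict $y'$ to $\hgrid$. The payoff is $2\Lambda$-Lipschitz in $y'$, so
the value decreases by at most $2\Lambda\Delta x$.
\item Replace $S^\delta w_{y'}$ by $\euler{w_{y'}}$. By Lemma~\ref{l-euler}, the
value moves by at most $K_1\delta^2$.
\item Restrict $x$ to $\grid$. The payoff is $2\Lambda$-Lipschitz in $x$, so the
value increases by at most $2\Lambda\Delta x$.
\item Replace $\mu^t$ by $\lambda^t$. The value moves by at most $e_t$.
\end{enumerate}
Changes (1) and (3) have opposite signs, so
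$e_{t+\delta}\le e_t+K_1\delta^2+2\Lambda\Delta x$. Finally, changes (1) and (4),
made in~\eqref{e-expand}, turn $v^T$ into $v_h^T$. Thus
\[
\|v_h^T-v^T\|_\infty\le e_T+2\Lambda\Delta x
\le NK_1\delta^2+2(N+1)\Lambda\Delta x,
\]
and $N+1\le2N=2T/\delta$.
\end{proof}

\section{Remarks on the grids and on the domain}\label{s-comments}
\begin{rem}[Regular grids]\label{r-grid}
Let $\grid$ be the nonempty trace on $X$ of a cubic lattice of step $s$, and let
$Q\subset X$ be a closed cube of side $\rho$, parallel to the lattice. If
$s\le\rho$, the homothety of center $x\in X$ and ratio $s/\rho$ maps $Q$ to a
cube of side $s$ inside $X$. This cube contains a node, which is within
$(s/\rho)\operatorname{diam}X$ of $x$. If $s>\rho$, any node is within that
distance. The same holds for $\hat X$, so Theorem~\ref{t-main} applies with
$\Delta x$ a fixed multiple of $s$.
\end{rem}

\begin{rem}[The set of centers]
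In~\cite{AGL05}, $\hat X$ is written $X+\mathrm B(0,cL)$, and the norm of the
ball is not specified. We took the norm dual to $\|\cdot\|_1$, because the
statement fails for the Euclidean ball. Indeed, take that ball, $X=[0,1]^2$,
$f=0$, $\ell=0$, $A>L$ and $v^t(x)=\phi(x)=L(x_1+x_2)$. The continuous function
$\psi=\max_{y\in\hat X}(w_y+\mu^0(y))$ satisfies $v_h^0\le\psi\le\phi$. At
$x\in\Omega$, the equality $\psi(x)=\phi(x)$ requires $x+(cL,cL)\in\hat X$, which
is false near the corner $(1,1)$. For such an $x$, compactness gives
$\pr{z_x}{\psi}<\phi(x)$. If $x$ is a node, \eqref{e-scheme} shows that
$\pr{z_x}{v_h^t}$ is nonincreasing in $t$. So
$v_h^T(x)\le\pr{z_x}{v_h^0}\le\pr{z_x}{\psi}$, and the error at $x$ is bounded
below independently of $\delta$ and $\Delta x$.
\end{rem}

\begin{rem}[Unbounded domains]\label{r-unbounded}
Let $X$ be unbounded, allow infinite grids of size $\Delta x\le1$, and read
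$\min$ and $\max$ as $\inf$ and $\sup$. Under (H1)--(H5), the error is still
$O(\delta+\Delta x/\delta)$. Boundedness was used only through $D$ and for the
continuity of the right-hand side of~\eqref{e-expand}, and both uses can be
localized.

By (H3) and (H4), $v^t$ is bounded, uniformly in $t\le T$. So is $\mu^t$, since
$\inf v^t\le\mu^t\le\sup v^t+ncL^2/2$ on $\hat X$. Let $F_y(x)$ be any of
$w_y(x)$, $S^\delta w_y(x)$ and $\euler{w_y}(x)$. Uniformly in $\delta\le T$, it
is bounded when $x-y$ is bounded, and it tends to $-\infty$ as
$\|x-y\|_1\to\infty$. Hence there is a constant $R$ such that only the pairs with
$\|x-y\|_1\le R$ matter in the infimum defining $\mu^t(y)$, and in
$\sup_y(F_y(x)+\mu^t(y))$, taken over $\hat X$ or over $\hgrid$. This gives the
required continuity. For these pairs, Lemma~\ref{l-euler} and the Lipschitz
bounds in $y$, for displacements at most $1$, hold with $R+1+TM_f$ in place of
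$D$. Therefore, uniformly on $X$,
\begin{align*}
\sup_{y\in\hgrid}\big(\euler{w_y}+\mu^t(y)\big)
&=v^{t+\delta}+O(\delta^2+\Delta x),\\
\sup_{y\in\hgrid}\big(w_y+\mu^T(y)\big)&=v^T+O(\Delta x).
\end{align*}
The scalar product of the first line with $z_x$ bounds the effect of changes (1)
and (2) in the proof of Theorem~\ref{t-main}. Changes (3) and (4) cost at most
$2A\Delta x$ and $e_t$, and the second line gives the last step.
\end{rem}

\end{document}
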